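# Boost-invariance forces superlinearly many blocking pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li, Yin, Zhang and Zhou (2024) proved that no marriage mechanism is both stable and boost-invariant. We ask how far from stable such a mechanism must be. In all sufficiently large markets with at least $n$ agents on each side, every boost-invariant mechanism leaves $\Omega(n\log n)$ blocking pairs at some profile. The bound holds in expectation for random mechanisms. It needs only the weaker axiom of upper invariance, imposed on both sides, and it holds when all partners are acceptable. In the other direction, with $n$ agents on each side, a lottery over individually rational boost-invariant mechanisms leaves $O(n^{7/4}\log n)$ blocking pairs in expectation at every profile.

## 1 Introduction

We study the marriage market of Gale and Shapley (1962), in which men and women report strict rankings and a mechanism pairs them. A man and a woman block the outcome if each prefers the other to the assignment received. Roth (1982) showed that stability is incompatible with strategy-proofness for both sides.

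Chen, Li, Yin, Zhang and Zhou (2024) replaced strategy-proofness in this theorem by the weaker axiom of *boost-invariance*. An agent boosts by moving the current assignment up the list, leaving the entries above its new position in place and ordering the rest freely. The axiom says that the agent then keeps that assignment. It comes from Chen, Jiao, Zhang and Zhang (2024), who build on Chen (2017).

The resulting impossibility theorem guarantees one violation of stability at one profile. It leaves open whether a boost-invariant mechanism could have only a few blocking pairs, or at least a bounded number per agent. Theorem 1 excludes both: some profile has $\Omega(n\log n)$ blocking pairs. The theorem allows randomization and uses no outside options. It also uses only those boosts that leave the assignment's rank unchanged. Invariance to these is the *upper invariance* of Mennle and Seuken (2021), called weak invariance by Hashimoto et al. (2014).

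The closest earlier counts of blocking pairs assume stronger incentive properties. Sugano (2025) finds that deterministic strategy-proof mechanisms need two blocking pairs in a $3\times3$ market. Kuwahara and Sugano (2026) determine the exact minimum, $\lfloor (n-1)^2/2\rfloor$, for deterministic weakly *group* strategy-proof mechanisms. They ask whether individual strategy-proofness also forces quadratic growth. Theorem 1 gives superlinear growth under a much weaker hypothesis, but does not settle their question. Theorem 2 shows that our hypothesis cannot give a quadratic bound.

Our construction starts from the Latin-square markets of Irving and Leather (1986). Step 2 of the proof adapts the threshold rounding of Teo and Sethuraman (1998). Like Kuwahara and Sugano, we use a signed sum over profiles, though we need only unilateral changes of report. Theorem 2 draws on the idea of Immorlica and Mahdian (2005) that rejection chains in sparse random markets seldom return to their origin.

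Section 2 gives the model, Section 3 the results and proofs, and Section 4 the remaining questions.

## 2 Model

There are finite sets $M$ of men and $W$ of women. A **preference** $P_i$ strictly orders the agents of the other sex together with $i$, which stands for being single. Partners ranked above $i$ are **acceptable**. A profile $P$ is **complete** if everyone finds all partners acceptable.

A **matching** $\mu$ is a set of disjoint man–woman pairs. We write $\mu(i)$ for the partner of $i$, with $\mu(i)=i$ if $i$ is single. A matching is **individually rational** if nobody has an unacceptable partner. A pair $(m,w)$ **blocks** $\mu$ if $w\,P_m\,\mu(m)$ and $m\,P_w\,\mu(w)$. Let $\operatorname{bp}(P,\mu)$ be the number of blocking pairs. A matching is **stable** if it is individually rational and this number is zero.

A **mechanism** $\varphi$ maps profiles to matchings, and $\varphi_i(P)$ is the assignment of $i$. A **random mechanism** maps profiles to distributions over matchings. A **lottery** over mechanisms draws a mechanism independently of the reports and applies it.

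**Definition 1 (boost-invariance).** A preference $P_i'$ is a *$j$-boost* of $P_i$ if every option above $j$ in $P_i'$ has the same rank in $P_i'$ and $P_i$. A mechanism is *boost-invariant* if $\varphi_i(P_i',P_{-i})=\varphi_i(P)$ for all $P$, all $i\in M\cup W$ and all $\varphi_i(P)$-boosts $P_i'$ of $P_i$.

**Definition 2 (upper invariance).** A random mechanism is *upper invariant* if, for all $P$ and $i\in M\cup W$,
$$\Pr[\varphi_i(P_i',P_{-i})=j]=\Pr[\varphi_i(P)=j]$$
whenever $j$ is an acceptable partner and $P_i,P_i'$ agree from the top down to and including $j$.

### 2.1 Boost-Invariance vs. Upper Invariance

Boost-invariance concerns both promoting the assignment and rearranging what lies below it. Upper invariance concerns only the second operation. The axioms differ even for deterministic mechanisms.

**Example 1.** Let $|W|\ge2$. Match a fixed man with the second woman on his list and leave everyone else single. This mechanism is upper invariant. It is not boost-invariant, since he loses his partner by moving her to the top.

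## 3 The Main Result

Our starting point is the following theorem.

**Theorem 0** (Chen, Li, Yin, Zhang and Zhou, 2024). *On the full preference domain, a mechanism cannot in general be both stable and boost-invariant.*

We first check that our hypothesis is weaker than theirs.

**Proposition 1.** *Every boost-invariant mechanism, and every lottery over such mechanisms, is upper invariant.*

*Proof.* Two preferences that agree down to $j$ are $j$-boosts of each other. So a boost-invariant mechanism assigns $j$ under one exactly when it does so under the other. Now average over the lottery. ∎

### 3.1 Impossibility Theorem with Many Blocking Pairs

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ with the following property. If $n=\min(|M|,|W|)\ge n_0$, there is a distribution over complete profiles under which every upper invariant random mechanism $\varphi$ satisfies*
$$\mathbb E\,\operatorname{bp}(P,\varphi(P))\ge c\,n\log n.$$
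*The mechanism need only be defined and upper invariant on complete profiles. In particular, every boost-invariant mechanism has at least $c\,n\log n$ blocking pairs at some complete profile.*

The proof places small gadgets in one market at about $\log n$ scales. In each gadget, the lower parts of certain lists can impose either of two conflicting constraints. Upper invariance forces the mechanism to pay for this conflict even when neither constraint is imposed. The main work, in Steps 2–4, is to show that the costs at different scales add up.

*Proof.* Fix a power of two $K\ge256$, large enough for Step 6. Let $q$ be a power of two that is sufficiently large in terms of $K$, and let $s\ge q^9$ be an integer. Implied constants depend only on $K$. Steps 1–6 concern an auxiliary market with $qs$ agents on each side and incomplete lists.

**Step 1. The profiles.**

Split each side into $q$ *blocks* of $s$ agents, labelled $0,\dots,q-1$. A men's block $A$ and a women's block $B$ have *level* $A\oplus B$, where $\oplus$ is bitwise exclusive or.

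A *dyadic interval* is an integer interval $I=[a,a+\Lambda)\subseteq[0,q)$, where $\Lambda$ is a power of two dividing $a$. The *$I$-box* of $A$ consists of the men's blocks $A\oplus[0,\Lambda)$ and the women's blocks $A\oplus I$. The $I$-boxes partition the blocks.

Agents give *scores* to their acceptable partners. Men prefer low scores, women prefer high scores, and ties are broken in a fixed way. By default every partner is acceptable, with score equal to the level of the two blocks.

In each block, $q$ agents are *anchors*. Anchor men find levels at least $7q/8$ unacceptable, and anchor women find levels below $q/8$ unacceptable. Some other agents, defined next, are *special*. The rest are *ordinary*.

A *scale* is a power $R$ of $K^7$ with $q^{1/2}\le R\le q^{2/3}$. There are $\Theta(\log q)$ scales. The *reference blocks* of scale $R$ are the $N_R=q/(K^7R)$ men's blocks whose labels are multiples of $K^7R$. A *gadget* $g=(R,Y,t)$ consists of a scale, one of its reference blocks, and a multiple $t$ of $R$ in $[q/32,31q/32]$. Its *satellite* is the men's block
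$$X=Y+\bigl(1+((t/R)\bmod K^3)\bigr)K^3R .$$
At a given scale, a satellite is not a reference block, and it determines $Y$ and $t\bmod K^3R$.

For $V\in\{X,Y\}$ and $a=t+kR$, the *test* $V_k$ has *mark* $a+R/4$. Its *box* is the $[a,a+R/8)$-box of $V$. Each gadget has its own three special men and three special women:

| Agent | Home test | Detour test |
|---|---|---|
| $m_0$ | $X_0$ | $Y_{-K-1}$ |
| $m_1$ | $Y_{-K}$ | $X_2$ |
| $w_1$ | $X_1$ | $Y_{-K}$ |
| $w_0$ | $X_0$ | $Y_{K+1}$ |
| $w_2$ | $Y_K$ | $X_{-2}$ |
| $m_2$ | $X_{-1}$ | $Y_K$ |

There are at most $q^2/(K^7R^2)$ gadgets of scale $R$, and hence at most $q$ special agents in all.

A special agent $i$ is a member of some block in the box of the home test. The *detour set* of $i$ consists of the ordinary agents of the other sex in the even-labelled blocks of the box of the detour test. It covers $R/16$ blocks. Its members always score $i$ at the mark of the detour test.

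Agent $i$ is either *off* or *on*. When off, $i$ finds the detour set unacceptable. When on, $i$ scores its members at the mark of the home test and breaks ties in their favor. The *head* of $i$ consists of the acceptable partners whose scores are strictly better for $i$ than the home mark. Switching $i$ changes only the list of $i$, and only below the head.

Agents $m_0,w_0$ are always on. The *state* $\omega_g$ is the set of the other special agents of $g$ who are on. It is chosen uniformly from the seven sets contained in $\{m_1,w_1\}$ or in $\{m_2,w_2\}$, independently across gadgets.

**Step 2. Rounding to a matching of blocks.**

In Steps 2–5, fix the states and an individually rational matching $\mu$ with $\beta\le q^{3/2}s$ blocking pairs. Put $\kappa=\beta/s+q$.

Let $\ell(i)$ be the score that $i$ gives to $\mu(i)$, with $\ell=q$ for single men and $\ell=-1$ for single women. A *detour pair* is a pair of $\mu$ joining a special agent to a member of that agent's detour set. There are at most $q$ of these. In every other pair, both values of $\ell$ equal the level.

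Let $f_C(L)$ count the members of block $C$ with $\ell\ge L$. For blocks $A,B$ of level $L$, put
$$e=f_A(L)-f_B(L),\qquad e'=f_A(L+1)-f_B(L+1).$$
Only detour pairs contribute to $e-e'$, so $|e-e'|\le q$. At least $e'$ men in $A$ have $\ell>L$, and at least $e$ women in $B$ have $\ell<L$. The ordinary ones form blocking pairs with each other, and a block has at most $2q$ other members. Hence $e\le3q+\sqrt\beta\le4q\sqrt s$.

The sum of $e$ over the $q$ block pairs of level $L$ is at least $-q$. It follows that $|e|,|e'|\le6q^2\sqrt s$. The $2q^2$ real intervals spanned by $f_A(L),f_B(L)$ or by $f_A(L+1),f_B(L+1)$ therefore have total length at most $12q^4\sqrt s<s/3$.

Choose $\theta\in(s/3,2s/3)$ outside these intervals, and let $\sigma(C)$ be the largest $L$ with $f_C(L)>\theta$. Then
$$\operatorname{sgn}(\sigma(A)-L)=\operatorname{sgn}(\sigma(B)-L)\quad\text{whenever }A\oplus B=L. \tag{1}$$
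Men's blocks have $\sigma\ge0$ and women's blocks have $\sigma<q$, so by (1) all values lie in $[0,q)$. Also by (1), $A\mapsto A\oplus\sigma(A)$ is a bijection from men's to women's blocks that preserves $\sigma$. Finally,
$$\text{each block has at least }s/4\text{ ordinary members with }\ell\ge\sigma\text{ and at least }s/4\text{ with }\ell\le\sigma. \tag{2}$$

*Claim 1. Let $I=[a,a+\Lambda)$ be dyadic, with $\Lambda\ge4$. If one block of an $I$-box has $\sigma\ge a+3\Lambda/4$, all its blocks have $\sigma\ge a+\Lambda/2$. If one has $\sigma<a+\Lambda/4$, all have $\sigma<a+\Lambda/2$.*

To prove this, put $z=a+\Lambda/2$. We begin with an observation that holds for every $\Lambda\ge2$: if $\sigma\ge z$ throughout a $[z,a+\Lambda)$-box, then $\sigma\ge z$ throughout the $I$-box containing it. Indeed, each remaining block has level $z-1$ with a block of the smaller box, so (1) applies. By induction on length, if one block of an $I'$-box has $\sigma\ge\max I'$, then all its blocks have $\sigma\ge\min I'$.

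Now let $\sigma(C)\ge z'=a+3\Lambda/4$. The block $C'$ that has level $z'$ with $C$ also has $\sigma\ge z'$. So $\sigma\ge z$ on the $[z,z')$-boxes of $C$ and $C'$. Together these form a $[z,a+\Lambda)$-box, and the observation gives the first assertion. The second follows by replacing $\sigma$ with $q-1-\sigma$ and each women's label $B$ with $B\oplus(q-1)$. This proves Claim 1.

We use the claim together with the following fact, for $v,v'\in[0,q)$ and a power of two $\Lambda\ge4$:
$$v'-v\ge\tfrac32\Lambda\ \Longrightarrow\ v<a+\tfrac14\Lambda\text{ and }v'\ge a+\tfrac34\Lambda\text{ for some dyadic }[a,a+\Lambda). \tag{3}$$
To see it, take the least multiple $a$ of $\Lambda$ with $v<a+\Lambda/4$.

For a gadget, put $x=\lfloor(\sigma(X)-t)/R\rfloor$ and $y=\lfloor(\sigma(Y)-t)/R\rfloor$. Call $X_k$ *low* if $x<k$ and *high* if $x>k$, and similarly for $Y_k$ and $y$. Claim 1, applied to $[a,a+R/8)$ and to $[a,a+R)$ with $a=t+kR$, shows that throughout the box of a test
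$$\sigma\le\text{mark}-R/8\ \text{ if it is low},\qquad \sigma\ge\text{mark}+R/8\ \text{ if it is high}. \tag{4}$$

**Step 3. Deviations from the rounded matching.**

For a man $m\in A$ let $d(m)=\ell(m)-\sigma(A)$, and for a woman $w\in B$ let $d(w)=\sigma(B)-\ell(w)$. Thus $d>0$ means being worse off than one's block. Let $u$ be the number of single men, which is also the number of single women. Let $D_R$ be the number of detour pairs of scale $R$, and put
$$S^+=\sum_i(d(i)-1)^+,\qquad S=\sum_i(|d(i)|-1)^+,\qquad D=\sum_R R\,D_R .$$

Consider a matched agent $i$ with $d(i)>0$. By (1), (2) and individual rationality, $i$ blocks with at least $s/4$ ordinary agents at each level strictly between $\ell(i)$ and the value of $\sigma$ on the block of $i$. For special $i$ we count only odd-labelled blocks, which occur at every second level. So matched agents contribute at most $16\beta/s+q$ to $S^+$.

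By Claim 1 for $[0,q)$, either $\sigma<3q/4$ everywhere or $\sigma\ge q/2$ everywhere. In the first case, every single man blocks with at least $s/4$ women in each odd-labelled block at levels $[3q/4,7q/8)$. In the second, the corresponding statement holds for single women at levels $[q/8,q/2)$. Thus $uq\le64\beta/s$. Singles have $0<d\le q$, so
$$uq+S^+=O(\kappa). \tag{5}$$

The values of $\sigma$ have the same sum on both sides, and the two marks of a special agent differ by at most $2KR$. Therefore
$$\sum_i d(i)=\sum_m\ell(m)-\sum_w\ell(w)\ge u(q+1)-2KD.$$
By (1), the signs of $d$ cancel in every pair that is not a detour pair. So $\sum_i\operatorname{sgn}d(i)\le2u+2q$. Since $\sum_i(d(i)-\operatorname{sgn}d(i))=2S^+-S$, we obtain
$$S\le2S^++2KD+2q. \tag{6}$$

**Step 4. Detour pairs are costly.**

Fix a scale $R$, and put $\delta=K^2R$ and $\Delta=K^3R/2$. Form a graph on the blocks by joining $A$ and $B$ when $\sigma(A)$ and $\sigma(B)$ are both within $2\delta$ of $A\oplus B$. Each $A$ is joined to $A\oplus\sigma(A)$, so every component contains equally many men and women.

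*On a component, the values of $\sigma$ differ by less than $48\delta$.* Otherwise apply (3) with $\Lambda=32\delta$. Take a shortest path from a block with $\sigma<a+\Lambda/4$ to a block with $\sigma\ge a+3\Lambda/4$. Along an edge, $\sigma$ changes by at most $4\delta$. So each edge of the path has an endpoint whose value lies in the middle half of $I=[a,a+\Lambda)$, and its level lies in $I$. The path then stays in one $I$-box, contrary to Claim 1.

Since $52\delta<\Delta$, all levels within $2\delta$ of a value of $\sigma$ on the component lie in a union $J=[\tau-\Delta,\tau+\Delta)$ of two adjacent dyadic intervals of length $\Delta$. Fix such a $J$ and write $(\tau-1)\oplus\tau=2^\rho-1$. Under $\oplus$, the set $J$ is a coset of the subgroup
$$H=[0,\Delta)\cup[2^\rho-\Delta,2^\rho).$$
Hence the men's blocks of the component lie in one coset of $H$. The only multiple of $K^3R=2\Delta$ in $H$ is $0$, so that coset contains at most one multiple of $K^3R$. If there is one, call it the *owner* of the component.

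Call an agent *far* if the agent is single or has $|d|>\delta$. We need two facts.

(a) *If a pair of $\mu$ has no far member and is not a detour pair of scale at least $R$, its members lie in the same component.*

This is immediate unless it is a detour pair of a scale $R'<R$. In that case, let its blocks be $A,B$, and let $a+R'/4$ be the woman's value of $\ell$. Its gadget has $X\oplus Y<K^7R'\le R$, so the definition of the two boxes gives $(A\oplus B)\oplus a<R$. Both values of $\ell$ are within $R$ of $a$. So $\sigma(A)$ and $\sigma(B)$ are within $\delta+2R\le2\delta$ of $A\oplus B$.

Call a detour pair of scale $R$ *close* if it has no far member. Each of its members lies in the box of one of its two tests and has $\ell$ equal to that test's mark.

(b) *If a member of a close pair corresponds to the test $V_k$, the owner of that member's component is $V$. The value of $\sigma$ on the member's block is within $2\delta$ of $t$.*

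For a man in $A$, we have $A\oplus V<R/8$, so $A\oplus V\in H$. For a woman in $B$, both $B\oplus V$ and $\sigma(B)$ lie in $J$. Hence $V$ is in the same coset of $H$ as the men's block $B\oplus\sigma(B)$. The last assertion holds because every mark of the gadget is within $(K+2)R\le\delta$ of $t$.

In a close pair, call the member with the $X$-test *inner* and the other *outer*. Consider a component that contains an inner member. By (b), it contains no outer member. All its inner members come from gadgets with the same satellite, whose values of $t$ differ by less than $52\delta<K^3R$. So they come from a single gadget, and there are at most six of them.

An inner member is matched outside the component. Since the component is balanced, it also contains an agent of the other sex who is single or matched outside. By (a), one of the following holds:

1. The component contains a far agent or the partner of one.
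2. It contains a member of a detour pair of larger scale.
3. It contains an inner woman and an inner man from the same gadget.

In case 3, one of the two outer partners has $d\ge R/8$. Suppose not. By (4), the outer man's test $Y_k$ is not low and the outer woman's test $Y_{k'}$ is not high, so $k\le y\le k'$. The table gives $k=-K$ for the pair of $m_1$ or $w_1$, and $k=K+1$ for that of $w_0$. It gives $k'=K$ for the pair of $m_2$ or $w_2$, and $k'=-K-1$ for that of $m_0$. Thus $k=-K$ and $k'=K$. By individual rationality, one of $m_1,w_1$ and one of $m_2,w_2$ are then on, which no state allows.

Let $F_R$ count the far agents, and let $T_R$ count the members of scale-$R$ detour pairs with $d\ge R/8$. We have shown that
$$D_R\le F_R+6\Bigl(2F_R+2\sum_{R'>R}D_{R'}+T_R\Bigr).$$
The scales form a geometric sequence of ratio $K^7$, so $\sum_RRF_R\le4S/K^2+2uq$. Each agent is in at most one pair, so $\sum_RRT_R\le16S^+$. Multiplying by $R$ and summing gives
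$$D\le52S/K^2+26uq+24K^{-7}D+96S^+ .$$
After substituting (6), the coefficient of $D$ on the right is $104/K+24K^{-7}<1/2$. With (5) and (6), this yields
$$D+S=O(\kappa). \tag{7}$$

It follows that
$$q/16\le\sigma\le15q/16\quad\text{on all blocks}. \tag{8}$$
Indeed, a smaller value would occur on some women's block. Each of its $q$ anchors would be single or have $|d|\ge q/16$. Then $S+uq\ge q(q/16-1)$, which contradicts (5), (7) and $\kappa\le2q^{3/2}$. Anchor men give the upper bound in the same way.

**Step 5. A signed count.**

For a special agent $i$, let $h(i)=1$ if $\mu(i)$ is in the head of $i$, and $h(i)=0$ otherwise. For a gadget $g$ and $r\in\{1,2\}$, define
$$\Gamma_r=1-h(m_r)-h(w_r),\qquad 
\chi_r=\begin{cases}(-1)^{|\omega_g|}&\text{if }\omega_g\subseteq\{m_r,w_r\},\\0&\text{otherwise.}\end{cases}$$
Put $Z_g=\chi_1\Gamma_1+\chi_2\Gamma_2$ and $Z=\sum_gR_gZ_g$, where $R_g$ is the scale of $g$. For every matching, $|Z_g|\le2$ and $|Z|\le\sum_R2q^2/(K^7R)\le q^{3/2}$.

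Call a gadget *clean* if each of its special agents is in no detour pair, has $|d|<R/8$, and belongs to fewer than $Rs/64$ blocking pairs. By (7),
$$\sum_{g\text{ not clean}}R_g\le D+16S+128\beta/s=O(\kappa). \tag{9}$$

In a clean gadget, (2) and (4) give two rules.

- A special man has $h=1$ if his home test is low, and $h=0$ if it is high. For a woman, low and high are exchanged.
- If a special man is on and has $h=0$, his detour test is not low. Otherwise he would block with $s/4$ women in each of $R/16$ blocks. For a woman, the detour test is not high.

Suppose that $g$ is clean and $y\notin\{-K-1,-K,K,K+1\}$. The rules give
$$\begin{aligned}
h(w_1)=1&\Rightarrow x\ge1\Rightarrow h(m_0)=0\Rightarrow y\ge-K-1\Rightarrow y>-K\Rightarrow h(m_1)=0,\\
m_1\text{ on},\ h(m_1)=0&\Rightarrow x\ge2\Rightarrow h(w_1)=1,\\
w_1\text{ on},\ h(w_1)=0&\Rightarrow y\le-K\Rightarrow y<-K\Rightarrow h(m_1)=1,\\[3pt]
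h(m_2)=1&\Rightarrow x\le-1\Rightarrow h(w_0)=0\Rightarrow y\le K+1\Rightarrow y<K\Rightarrow h(w_2)=0,\\
w_2\text{ on},\ h(w_2)=0&\Rightarrow x\le-2\Rightarrow h(m_2)=1,\\
m_2\text{ on},\ h(m_2)=0&\Rightarrow y\ge K\Rightarrow y>K\Rightarrow h(w_2)=1.
\end{aligned}$$
So $\Gamma_r\ge0$, with equality whenever $m_r$ or $w_r$ is on. Hence $Z_g\ge0$.

If also $\omega_g=\varnothing$ and $|y|<K$, then $h(m_1)=h(w_2)=0$. At most one of $h(w_1),h(m_2)$ equals $1$, since they require $x\ge1$ and $x\le-1$ respectively. In this case $Z_g\ge1$.

At each scale, each reference block $Y$ has at most four gadgets with an excluded value of $y$. By (8), it has exactly $2K-1$ gadgets with $|y|<K$. Let $\nu_{R,Y}$ be the number of the latter whose state is empty. Using (9),
$$Z\ge\sum_RR\sum_Y(\nu_{R,Y}-8)-O(\kappa). \tag{10}$$

**Step 6. Empty states cannot be avoided.**

The function $\sigma$ may depend on the states, so we use a union bound. Fix $R$ and write $N=N_R$. Call a vector *admissible* if it equals $(\lfloor\sigma(Y)/R\rfloor)_Y$ for some function $\sigma$ satisfying (1) and (8). This vector and the states determine the numbers $\nu_{R,Y}$.

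For $1\le j<N$, let $2^{\rho_j}$ be the largest power of two dividing $j$. The blocks $jK^7R$ and $(j-2^{\rho_j})K^7R$ share an $I$-box for every dyadic $I$ of length $2^{\rho_j+1}K^7R$. By Claim 1 and (3), their values of $\sigma$ differ by less than $3\cdot2^{\rho_j}K^7R$. Given the earlier coordinates, coordinate $j$ therefore has at most $2^{\rho_j+3}K^7$ possible values. Since $\sum_j\rho_j\le N$, there are at most $q(16K^7)^N$ admissible vectors.

For a fixed admissible vector, the $\nu_{R,Y}$ are independent binomial variables with parameters $2K-1$ and $1/7$. The probability $\pi$ that such a variable is below $18$ is exponentially small in $K$. Choose $K$ so that $32K^7\sqrt\pi\le1/2$. The probability that, for some admissible vector, at least half of the $\nu_{R,Y}$ are below $18$ is at most
$$q(16K^7)^N\,2^N\pi^{N/2}\le q\,2^{-N}.$$
Here $N\ge q^{1/3}/K^7$. So with probability at least $1-1/q$, we have $\sum_Y(\nu_{R,Y}-8)\ge N_R$ for all scales and all admissible vectors.

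For such states, each scale contributes at least $q/K^7$ to (10). Hence there are constants $c_1>0$ and $C_1\ge2$ with
$$Z\ge c_1q\log q-C_1\beta/s .$$
Because $|Z|\le q^{3/2}$, this inequality also holds when $\beta>q^{3/2}s$. For the exceptional states it fails by at most $2q^{3/2}$. Thus every way of choosing a random individually rational matching from the states satisfies
$$\mathbb EZ\ge c_1q\log q-2\sqrt q-C_1\,\mathbb E\beta/s. \tag{11}$$

**Step 7. Applying upper invariance.**

Let $q$ be the largest power of two with $3q^{10}\le n$, and let $s=\lfloor n/(3q)\rfloor$. Embed the auxiliary market in $M\cup W$, and call the remaining agents *fillers*. There are at least $2qs$ fillers on each side.

Define a complete profile $P$ as follows. Each auxiliary agent lists the previously acceptable partners in order, then the fillers, then the previously unacceptable partners. Fillers have fixed lists that put auxiliary agents above fillers. Obtain $\mu$ from $\varphi(P)$ by keeping only the pairs that are mutually acceptable in the auxiliary market.

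Call an auxiliary agent *misplaced* if $\varphi(P)$ leaves the agent single or assigns a previously unacceptable auxiliary partner. A misplaced agent blocks with at least $qs$ fillers. A pair that blocks $\mu$ in the auxiliary market but does not block $\varphi(P)$ contains the partner of a misplaced agent. Each such partner lies in at most $qs$ auxiliary pairs. Consequently
$$\beta\le2\operatorname{bp}(P,\varphi(P)).$$

Switching a special agent $i$ preserves the top of the list through the head, as well as every other list. By upper invariance, it preserves the probability that $h(i)=1$. The four subsets of $\{m_r,w_r\}$ are equally likely, and among them $\chi_r$ changes sign when either agent is switched. Therefore
$$\mathbb E\chi_r=\mathbb E[\chi_rh(m_r)]=\mathbb E[\chi_rh(w_r)]=0,$$
and so $\mathbb EZ=0$. By (11), $\mathbb E\beta=\Omega(qs\log q)=\Omega(n\log n)$. The last assertion of the theorem follows from Proposition 1. ∎

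**Remark 1.** A random mechanism that is strategy-proof for both sides, in the sense of stochastic dominance, is upper invariant. Indeed, an initial segment common to two reports must have the same probability under both. So Theorem 1 covers these mechanisms too.

**Remark 2.** Theorem 1 is asymptotic. The proof gives a very small $c$ and a very large $n_0$.

### 3.2 An Upper Bound for Lotteries

**Theorem 2.** *If $|M|=|W|=n$, there is a lottery over individually rational boost-invariant mechanisms on the full domain that has $O(n^{7/4}\log n)$ blocking pairs in expectation at every profile.*

We use two standard facts about the man-optimal stable matching. First, selecting it is strategy-proof for men (Dubins and Freedman, 1981; Roth, 1982).

For the second, let $\mu$ be stable, and say that $m$ *covets* $w$ if he prefers her to $\mu(m)$. Each woman *points* to her best acceptable coveting man, if there is one. If he is matched, draw an arc from her to his partner. Then $\mu$ is man-optimal exactly when this graph has no cycle. This is the rotation criterion of Irving and Leather (1986); see Gusfield and Irving (1989).

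*Proof.* We may assume that $n$ is large. Put $p=n^{-3/4}$ and $\eta=n^{-5/4}$.

**Step 1. The lottery.**

Independently, declare each man–woman pair *open* with probability $p$, a *stop* with probability $\eta$, and neither otherwise. Reduce a profile $P$ by keeping only acceptable partners in open pairs, and by cutting each woman's list at her first stop. Let $\mu^*(P)$ be the man-optimal stable matching of the reduced profile.

Let $\varphi(P)$ consist of the pairs $(m,w)$ that belong to $\mu^*(P_m',P_w',P_{-\{m,w\}})$ for every $w$-boost $P_m'$ of $P_m$ and every $m$-boost $P_w'$ of $P_w$. Then $\varphi(P)\subseteq\mu^*(P)$, so it is an individually rational matching.

A $j$-boost of a $j$-boost is a $j$-boost, so a matched agent keeps the same partner after boosting. Suppose a single agent $i$ obtained a partner $j$ through an $i$-boost $P_i'$. Then $j$ is acceptable under $P_i'$, so $P_i$ is a $j$-boost of $P_i'$. This would match $i$ with $j$ at $P$, a contradiction. Thus $\varphi$ is boost-invariant for every realization.

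**Step 2. Blocking pairs of $\mu^*(P)$.**

Women who have a stop account for at most $\eta n^3$ blocking pairs in expectation. Now condition on the stops. A fixed matching with $k$ blocking pairs involving the other women can be stable in the reduced profile only if none of these pairs is open. That has probability at most $(1-p)^k$. A union bound over at most $(n+1)^n$ matchings gives
$$\mathbb E\operatorname{bp}(P,\mu^*(P))=O(\eta n^3+n\log n/p).$$

**Step 3. Pairs dropped from $\mu^*(P)$.**

Suppose $(m,w)\in\mu=\mu^*(P)$ is dropped. By strategy-proofness for men, a $w$-boost by $m$ cannot separate him from $w$ in $\mu^*$, whatever the others report. So some $m$-boost by $w$ alone changes $\mu^*$.

After that boost, $\mu$ is still stable in the reduced profile and the other women's arcs are unchanged. There must therefore be a new cycle through $w$. Hence there is an open pair $(m',w)$ such that $m'$ covets $w$ and the original graph has a path from $\mu(m')$ to $w$. Originally $w$ does not point to $m'$, since that graph is acyclic.

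Condition on $\mu^*(P)$ and on all pointers. Changing such a pair from open to neither preserves the conditioning event. So the pair is open with conditional probability at most $p/(1-\eta)\le2p$. Let $\operatorname{depth}(v)$ be the number of arcs on the maximal path from woman $v$. The expected number of dropped pairs is then at most $2p\sum_v\mathbb E\operatorname{depth}(v)$.

To bound the depth, fix $\mu$ and first condition only on its being stable in the reduced profile. This is an intersection of events that each involve one woman's pairs, so the pointers are independent. For a matched woman, it places no condition on men below her partner. Among those who covet her, consider the first whose pair is open or a stop. She can point to someone only if this pair exists and is open. Thus
$$\Pr[\text{she points to someone}]\le(p/\eta)\Pr[\text{she points to nobody}].$$

Now condition also on acyclicity, that is, on $\mu^*(P)=\mu$. If $\operatorname{depth}(v)>k$, erase the pointer of the woman $k$ arcs from $v$. The result is acyclic, has $\operatorname{depth}(v)=k$, and determines whose pointer was erased. Hence
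$$\Pr[\operatorname{depth}(v)>k]\le(p/\eta)\Pr[\operatorname{depth}(v)=k].$$
Summing over $k$ gives $\mathbb E\operatorname{depth}(v)\le p/\eta$.

So at most $2np^2/\eta$ pairs are dropped in expectation, and each adds at most $2n$ blocking pairs. The total is
$$O\bigl(\eta n^3+n\log n/p+n^2p^2/\eta\bigr)=O(n^{7/4}\log n).\qquad∎$$

## 4 Conclusion

Under boost-invariance, the worst-case number of blocking pairs per agent grows without bound. This remains true with randomization, with complete lists, and with invariance required only for changes below the assignment.

Two questions remain. The first is the exact order for random mechanisms, which we have placed between $n\log n$ and $n^{7/4}\log n$. The second concerns deterministic mechanisms, to which Theorem 2 does not apply. We do not know whether a single boost-invariant mechanism can guarantee $o(n^2)$ blocking pairs at every profile.
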